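# Minimal Sensor Placement for a Log-Det Kalman Error Bound: Approximation Limits, Greedy Guarantees, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of a minimum number of sensors in a linear time-variant system with uncorrelated measurement noises. The placement must satisfy a hard bound on the $\log\det$ of the Kalman error covariance of the initial condition and process noise. Let $k$ be the horizon, $s$ the largest signal-to-noise ratio of a single sensor, and $H=\min\{k,\log s\}$. We prove that, unless P = NP, the best approximation ratio attainable in polynomial time is $\log H\pm O(\log\log H)$ for large $H$. It depends neither on the system's size nor on the error bound. The proof has three parts. First, we establish the lower bound, which holds already for stable time-invariant systems. Second, we prove that the usual greedy algorithm has ratio at most $7+\log\log(4+4s)$. Third, since its ratio can be $k/2$ when $s$ is unrestricted, we give a new algorithm with ratio $\log k+O(\log\log k)$ for every $s$. This algorithm extends to joint placement and scheduling with installation and per-reading costs. There its ratio is $\frac{e}{e-1}\log k+O(\log\log nk)$, where $n$ is the number of states.

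## I. Introduction

A designer who must estimate a dynamic phenomenon to a specified accuracy wants to do so with as few sensors as possible. Tzoumas, Jadbabaie and Pappas [1] posed this problem for a noisy linear time-variant system with $n$ states, observed over an interval $[0,k]$. They measure the error of a sensor set $\mathcal S$ by $h(\mathcal S)$, the $\log\det$ of the Kalman error covariance of the initial condition and process noise. They prove that $h$ is supermodular. It follows from a theorem of Wolsey [2] that the greedy algorithm achieves $h(\mathcal S)\le R$ with at most

$$1+\log\frac{h(\emptyset)-h([n])}{R-h([n])}\tag{1}$$

times the minimum number of sensors.

The factor (1) diverges as the specification approaches the best attainable error. Likewise, the bound in [1] that compares $l$ greedy sensors with the best $r$ sensors has an error term, proportional to $e^{-l/r}$, that never vanishes. We ask how many extra sensors an efficient algorithm really needs in order to meet the specification exactly. The answer is governed by $H=\min\{k,\log s\}$, where $s$ is the largest signal-to-noise ratio of a single sensor. We make three contributions.

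**First**, we identify a limit on all efficient algorithms. Unless P = NP, none achieves the ratio $\log H-C\log\log H$, where $C$ is an absolute constant and $H$ is large.

Olshevsky [3] proved logarithmic hardness for minimal controllability, and hence for minimal observability, a problem that involves no noise. Our reduction starts from the set cover results of Feige [4] and Trevisan [5]. It keeps track of the horizon and the signal-to-noise ratio that hardness requires. The mean square error is a different objective, studied in [6], [7], and we do not treat it.

**Second**, we prove that $(6+\log\log(4+4s))\,r$ greedy sensors have no larger $\log\det$ error than the best $r$ sensors. Hence the algorithm of [1] has ratio below ten for every size, horizon and bound $R$, provided $s\le10^8$. By our first result, the leading term $\log\log s$ is optimal.

In comparison, another of Wolsey's bounds [2] gives the ratio $1+\log(1+s_{\rm all})$, where $s_{\rm all}\ge s$ is the signal-to-noise ratio of all sensors together. Other guarantees for real-valued submodular cover allow the target to be missed slightly [8]; see [9] for a recent survey of submodular methods in control. Our proof accounts for the information that the greedy set gathers beyond that of the optimal set. One step adapts a known comparison between $\log\det$ and effective dimension [10].

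**Third**, we give a deterministic algorithm with ratio $\log k+O(\log\log k)$ for every system and noise level. The greedy algorithm alone can have ratio $k/2$. The new algorithm temporarily adds faint copies of some measurements to the prior, which caps the information of every sensor. It also handles placement for scheduling, the direction left open in [1], in a formulation that charges for each installed sensor and each reading. For arbitrary costs of this kind its ratio is $\frac e{e-1}\log k+O(\log\log nk)$.

The closest earlier ideas come from covering and clustering. Lagrangian guarantees, and the combination of solutions at neighboring prices, are due to Jain and Vazirani [11]. Könemann, Parekh and Segev [12] apply them to partial cover, at the loss of a factor $4/3$. Young [13] runs a greedy algorithm on capped costs to match the optimal non-metric median cost with logarithmically more centers. Our faint measurements play the role of those caps. Exchange steps and determinant-based rounding are standard in experimental design [14], [15]. The near-optimality results there concern scalar measurements, with budgets above the dimension or the effective dimension. To our knowledge, no earlier guarantee for the problem of [1] depends on the horizon alone.

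Section II formulates the problems. Section III proves the lower bound, Section IV analyzes the greedy algorithm, and Section V presents the new algorithm. Section VI gives examples, and Section VII concludes.

## II. Problem Formulation

*Notation.* We write $[n]=\{1,\dots,n\}$, and $\mathbb C(z)$ for the covariance of $z$. Logarithms are natural, and $\log_+x=\max\{0,\log x\}$. The symbols $\succeq$ and $\succ$ refer to the semidefinite order.

### A. System and Estimation Framework

Consider the system

$$x_{t+1}=A_tx_t+w_t,\qquad x_t\in\mathbb R^n,\quad t=0,\dots,k-1.$$

Let $z=(x_0^\top,w_0^\top,\dots,w_{k-1}^\top)^\top$. A *reading* is a pair $m=(i,t)$ in $E=[n]\times\{0,\dots,k\}$. It returns $y_m=x_t(i)+v_m$, where $x_t(i)$ is the $i$-th state at time $t$.

**Assumption 1 (Uncorrelated measurement noise).** $\mathbb C(z)\succ0$. The noises $v_m$ have variance $\sigma^2>0$ and are uncorrelated with each other and with $z$.

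Write $x_t(i)=\sigma a_m^\top z$. The vector $a_m$ is non-zero. For $X\subseteq E$, put

$$J=\mathbb C(z)^{-1},\qquad M_X=\sum_{m\in X}a_ma_m^\top,\qquad B_X=J+M_X .$$

The minimum mean square linear estimator of $z$ from the readings in $X$ has error covariance $B_X^{-1}$.

**Definition 1 ($\log\det$ error and gain).** The *$\log\det$ error* of $X$ is $h(X)=-\log\det B_X$. Its *gain* is $f(X)=h(\emptyset)-h(X)$. We also write

$$f(Z\mid X)=f(X\cup Z)-f(X)=\log\det(I+B_X^{-1}M_{Z\setminus X}).$$

For $B\succ0$ and $M\succeq0$, the quantity $\log\det(I+B^{-1}M)$ is non-increasing in $B$ and non-decreasing in $M$. Hence $f$ is submodular, as in [1, Theorem 2]. It is also strictly increasing. With $K=B^{-1}M$ and $\nu\ge1$, inspection of the eigenvalues gives

$$\log\det(I+\nu K)\le\nu\log\det(I+K),\tag{2}$$

$$\operatorname{tr}\big((B+M)^{-1}M\big)\le\log\det(I+K)\le\operatorname{tr}K\le\det(I+K)-1.\tag{3}$$

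### B. Sensor Placement Framework

A sensor at state $i$ provides the $d=k+1$ readings $E_i=\{i\}\times\{0,\dots,k\}$. We identify a sensor set $\mathcal S\subseteq[n]$ with $\bigcup_{i\in\mathcal S}E_i$.

**Definition 2 (Signal-to-noise ratio).**

$$s=\max_i\lambda_{\max}(J^{-1}M_{E_i})=\sigma^{-2}\max_i\lambda_{\max}\big(\mathbb C(x_0(i),\dots,x_k(i))\big).$$

**Definition 3 (Costs).** Installing sensor $i$ costs $c_i\ge0$, and taking reading $m$ costs $b_m\ge0$. Thus

$$c(X)=\sum_{i:\,X\cap E_i\ne\emptyset}c_i+b(X),\qquad b(X)=\sum_{m\in X}b_m .$$

We assume $c(\{m\})>0$ for all $m$, and write $c(Z\mid X)=c(X\cup Z)-c(X)$. The *cost spread* is $\chi=\max_mc(\{m\})/\min_mc(\{m\})$. We set $\beta=1$ if $b\equiv0$, and $\beta=e/(e-1)$ otherwise.

### C. Sensor Placement Problems

Let $R\ge h(E)$.

**Objective 1 (Minimal sensor placement [1]).** Determine the best ratio within which the following problem can be approximated in polynomial time:

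$$\underset{\mathcal S\subseteq[n]}{\text{minimize}}\ \ |\mathcal S|\qquad\text{subject to}\quad h(\mathcal S)\le R.\tag{$\mathcal P_1$}$$

**Objective 2 (Minimal placement for scheduling).** Find an efficient approximation algorithm for

$$\underset{X\subseteq E}{\text{minimize}}\ \ c(X)\qquad\text{subject to}\quad h(X)\le R.\tag{$\mathcal P_c$}$$

Problem $\mathcal P_1$ is the case $c_i\equiv1$, $b\equiv0$ of $\mathcal P_c$, in which $\beta=\chi=1$. An approximate solution must always satisfy the constraint exactly.

The arguments of Sections IV and V use only that $J\succ0$, that the $a_m$ are non-zero, and that the sets $E_i$ are disjoint with $|E_i|\le d$. They therefore also cover arbitrary output rows and unequal noise variances.

## III. Fundamental Limits in Minimal Sensor Placement

In this section, we prove the lower bound for Objective 1. It rests on the following result.

**Fact 1 (Trevisan [5]).** There is a constant $C_0$ such that, for every sufficiently large $q$, minimum set cover with sets of size at most $q$ cannot be approximated within $\log q-C_0\log\log q$ in polynomial time, unless P = NP.

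Consider a family of sets of size at most $q$ that covers a universe $U$. We build a time-invariant system with one state for each $g\in U$. For each set $Q=\{g_1,\dots,g_{|Q|}\}$ it also has a chain of states $(Q,1),\dots,(Q,|Q|)$. The dynamics are

$$x_{t+1}(g)=w_t(g),\qquad x_{t+1}(Q,j)=x_t(Q,j+1)+x_t(g_j)+w_t(Q,j),$$

where $x_t(Q,|Q|+1)=0$. The state matrix is a nilpotent zero-one matrix.

We take horizon $q$ and $\sigma=1$. The entries of $z$ are uncorrelated. Each $x_0(g)$ has variance $\Gamma_g\ge1$, and all other entries have variance one.

A sensor *sees* $g$ if $x_0(g)$ occurs in one of its readings. The sensor at $(Q,1)$ sees exactly $Q$. Every sensor sees a subset of some set in the family.

**Lemma 1 (The gain approximates weighted coverage).** Let $\xi=(q+1)\log(2q+2)$. For every sensor set $\mathcal S$,

$$0\le f(\mathcal S)-\sum_{g\text{ seen by }\mathcal S}\log\Gamma_g\le\xi|\mathcal S|.\tag{4}$$

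*Proof.* At each time $t\le q$, every state is a sum of at most $2q+1$ distinct entries of $z$. At most one of these entries has the form $x_0(g)$.

Choose one reading for each seen element. The gain of these readings is $\log\det(I+G)$, where $G$ is the covariance of the corresponding states. Since $G\succeq\operatorname{diag}(\Gamma_g)$, the first inequality follows.

For the second, the coordinates $x_0(g)$ of unseen elements do not occur in $M_{\mathcal S}$, so they cancel in $\det(J+M_{\mathcal S})/\det J$. On the remaining coordinates $J\preceq I$. The difference in (4) is therefore at most

$$\log\det(I+M_{\mathcal S})\le\sum_{i\in\mathcal S}\sum_{m\in E_i}\log(1+\|a_m\|^2)\le\xi|\mathcal S|.\qquad∎$$

**Theorem 1 (A lower bound in terms of the horizon and the signal-to-noise ratio).** There is a constant $C$ with the following property. Fix $k$ and $s$ such that $H=\min\{k,\log s\}$ is sufficiently large. Unless P = NP, no polynomial-time algorithm approximates $\mathcal P_1$ within $\log H-C\log\log H$ on all instances with horizon at most $k$ and signal-to-noise ratio at most $s$. This holds even for stable time-invariant systems with $\mathbb C(w_t)=I$ and $\sigma=1$.

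*Proof.* Use the construction above with $q=\lfloor H/\log^3H\rfloor$, with every $\Gamma_g$ equal to $\Gamma=\lceil q^{\xi}\rceil$, and with $R=0$. The signal-to-noise ratio is at most $(q+1)(\Gamma+2q)$, whose logarithm is $O(q\log^2q)$. So the instance is admissible for large $H$.

Let $r$ be the size of a minimum cover. Since $h(\emptyset)=|U|\log\Gamma$, the constraint reads $f(\mathcal S)\ge|U|\log\Gamma$. By (4), $r$ sensors satisfy it.

Suppose an algorithm has ratio $\rho\le\log q$. It returns a feasible $\mathcal S$ with $|\mathcal S|\le\rho r$. By (4), at most $\xi|\mathcal S|/\log\Gamma\le r$ elements are unseen. Taking one set per sensor and one per unseen element gives a cover of size at most $(\rho+1)r$. Fact 1 now implies $\rho+1>\log q-C_0\log\log q$. Since $\log q=\log H-O(\log\log H)$, the theorem follows. ∎

The reduction needs both a long horizon and an exponentially large signal-to-noise ratio. The next two sections show that neither requirement can be removed.

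## IV. Greedy Guarantees in Minimal Sensor Placement

In this section, we derive an inequality for greedy selection at a given price of information, and use it to bound the ratio of the algorithm of [1]. We allow general costs, since Section V needs them.

**Definition 4 (Candidates).** Let $X\ne E$. For each $i$, order $E_i\setminus X$ by repeatedly taking the reading $m$ that minimizes $b_m/f(m\mid X\cup\{\text{readings already ordered}\})$. The non-empty prefixes of these orders are the *candidates*. Let

$$\kappa(X)=\min_{\Delta\text{ a candidate}}\frac{c(\Delta\mid X)}{f(\Delta\mid X)},$$

and call a minimizer a *best candidate*.

If $b\equiv0$ and $X$ is a sensor set, a best candidate is a whole sensor with the largest gain per unit cost. The *greedy algorithm* starts from $\emptyset$ and adds such sensors one at a time. For unit costs it is the algorithm of [1].

The next lemma is the usual analysis of greedy selection under a budget [16].

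**Lemma 2 (Best candidates are nearly optimal).** For every $X\neq E$ and $Z\subseteq E$, we have $\kappa(X)f(Z\mid X)\le\beta c(Z)$.

*Proof.* The cost is additive over sensors and the gain is subadditive. So we may assume $\emptyset\ne Z\subseteq E_i\setminus X$.

If $b(Z)=0$, then $Z$ lies in the prefix formed by the readings with $b_m=0$. That prefix costs at most $c_i$, so the claim holds with factor one.

Otherwise, let $\phi$ be the piecewise linear function through the points $(b(\Delta),f(\Delta\mid X))$. Here $\Delta$ runs over the prefixes, starting from the longest one with $b(\Delta)=0$, which may be empty. By submodularity and the choice of the order, $\phi$ is concave, and

$$\phi'(x)\ge\frac{f(Z\mid X)-\phi(x)}{b(Z)}.$$

Hence $\phi(b(Z))\ge(1-1/e)f(Z\mid X)$. The inequality $\kappa(X)\phi(x)\le c_i+x$ holds at every breakpoint, and therefore at $x=b(Z)$. ∎

Fix $\lambda>0$, and call $p=\lambda c$ the *price*.

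> **Algorithm 1 (Greedy selection at price $\lambda$).** Start with $X=\emptyset$ and $u=0$. While $X\ne E$ and $\lambda\kappa(X)\le1$:
>
> 1. Set $u\leftarrow\max\{u,\lambda\kappa(X)\}$, and let $\Delta$ be a best candidate.
> 2. While some $m\in\Delta$ has $\lambda b_m>u\,f(m\mid (X\cup\Delta)\setminus\{m\})$, remove it from $\Delta$.
> 3. Set $X\leftarrow X\cup\Delta$.
>
> The run may also be stopped at any time when $\lambda\kappa(X)=1$.

Let $X_0=\emptyset,\dots,X_l$ be the successive sets, and $\Delta_j=X_j\setminus X_{j-1}$. Let $0<u_1\le\dots\le u_l\le1$ be the corresponding values of $u$, which we call *levels*. Put $u_0=0$, $u_{l+1}=1$, and $X(u)=X_j$ for $u_j\le u<u_{j+1}$.

Before Step 2, the quantity $uf(\Delta\mid X)-\lambda b(\Delta)$ is at least the installation price still due. Each removal strictly increases it. So $\Delta$ stays non-empty, and

$$p(\Delta_j\mid X_{j-1})\le u_jf(\Delta_j\mid X_{j-1}),\qquad \lambda b_m\le u_jf(m\mid X_j\setminus\{m\})\quad(m\in\Delta_j).\tag{5}$$

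For $0<u<1$, either $X(u)=E$ or $\lambda\kappa(X(u))>u$. Lemma 2 therefore gives

$$f(W\mid X(u))\le\beta p(W)/u\qquad\text{for all }W\subseteq E.\tag{6}$$

**Proposition 1 (A bound on the price of greedy selection).** Let $X$ be the output of Algorithm 1. Let $Z\subseteq E$ and $K_u=B_{X(u)}^{-1}M_{Z\setminus X(u)}$. Then

$$p(X)+f(Z)-f(X)\le3\beta p(Z)+\int_0^{1/4}\log\det(I+2\sqrt u\,K_u)\,du-\tfrac12f\big(X(\tfrac14)\mid Z\big).\tag{7}$$

*Proof.* For $W\subseteq E$, define the potential

$$\Phi(W,u)=u\log\det\big(I+\sqrt u\,B_W^{-1}M_{Z\setminus W}\big).$$

It is non-increasing in $W$, and satisfies $\Phi(W,0)=0$ and $\Phi(W,1)=f(Z\mid W)$.

Consider step $j$. Put $u=u_j$, $W=X_{j-1}\cup(\Delta_j\cap Z)$ and $O=\Delta_j\setminus Z$. Then

$$p(\Delta_j\mid X_{j-1})\le p(\Delta_j\cap Z\mid X_{j-1})+uf(O\mid W).$$

If $\Delta_j\cap Z=\emptyset$, this is the first part of (5). Otherwise the first term covers the installation, and the second part of (5), with submodularity, gives $\lambda b(O)\le uf(O\mid W)$.

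Let $M=M_{Z\setminus W}=M_{Z\setminus X_j}$. Expanding the determinants gives

$$uf(O\mid W)=\Phi(W,u)-\Phi(X_j,u)+u\log\det\big(I+(B_W+\sqrt uM)^{-1}M_O\big).$$

We have $B_W+\sqrt uM\succeq\sqrt u\,(B_W+M)$. By (2), the last term is thus at most $\sqrt u\,\delta_j$, where $\delta_j=f(X_j\cup Z)-f(X_{j-1}\cup Z)$. Hence

$$p(\Delta_j\mid X_{j-1})\le p(\Delta_j\cap Z\mid X_{j-1})+\Phi(X_{j-1},u_j)-\Phi(X_j,u_j)+\sqrt{u_j}\,\delta_j .$$

We sum over $j$. The first terms add up to at most $p(Z)$. Since $\sqrt{u_j}\le1/2$ when $u_j\le1/4$, the last terms add up to at most $f(X\mid Z)-\frac12f(X(\frac14)\mid Z)$. The potential terms add up to

$$\sum_{j=0}^l\big[\Phi(X_j,u_{j+1})-\Phi(X_j,u_j)\big]-\Phi(X,1)=\int_0^1(\partial_u\Phi)(X(u),u)\,du-f(Z\mid X).$$

Because $f(X\mid Z)-f(Z\mid X)=f(X)-f(Z)$, we obtain

$$p(X)+f(Z)-f(X)\le p(Z)+\int_0^1(\partial_u\Phi)(X(u),u)\,du-\tfrac12f\big(X(\tfrac14)\mid Z\big).$$

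Each eigenvalue $x$ of $\sqrt uK_u$ contributes $\log(1+x)+\frac{x}{2(1+x)}\le\log(1+2x)$ to the integrand. So the integrand is at most $\log\det(I+2\sqrt uK_u)$. For $u\ge1/4$, (2) and (6) bound this by $2\beta p(Z)/\sqrt u$, whose integral over $[1/4,1]$ is $2\beta p(Z)$. ∎

Submodularity alone gives the estimate (6), which is not integrable at $u=0$. Inequality (7) offers two ways past this. The factor $\sqrt u$ discounts the directions in which $Z$ adds little. The negative term credits the information that the greedy set holds beyond $Z$. The main result of this section uses both.

**Theorem 2 (The greedy algorithm matches the optimal error exactly).** Suppose $b\equiv0$, and let $\alpha_s=6+\log\log(4+4s)$. Let $\mathcal S$ be the set held by the greedy algorithm at any step, and let $\mathcal T$ be any sensor set. Then

$$c(\mathcal S)\ge\alpha_s\,c(\mathcal T)\quad\Longrightarrow\quad h(\mathcal S)\le h(\mathcal T).$$

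In particular, if $\mathcal S^\star$ solves $\mathcal P_1$, the greedy algorithm meets the bound $R$ with at most $\lceil\alpha_s|\mathcal S^\star|\rceil$ sensors.

*Proof.* We may assume $\mathcal T\ne\emptyset$ and $\mathcal S\ne[n]$. By submodularity, $\kappa$ is non-decreasing along the greedy run. So $\mathcal S$ is an output of Algorithm 1 for $\lambda=1/\kappa(\mathcal S)$.

Let $Z$ be the set of readings of $\mathcal T$, and put

$$p_i=\lambda c_i,\qquad\omega=4+4s,\qquad\Lambda=2\log\omega,\qquad D=f\big(X(\tfrac14)\mid Z\big).$$

We bound the integral in (7).

*Small levels.* The eigenvalues of $B_{X(u)}^{-1}M_{E_i}$ lie in $[0,s]$, where $x\le(1+s)\log(1+x)$. So (6) gives

$$\operatorname{tr}K_u\le\frac{\omega\,p(Z)}{4u}.\tag{8}$$

By (3), the integral over $(0,\omega^{-2})$ is at most $\int_0^{\omega^{-2}}2\sqrt u\operatorname{tr}K_u\,du\le p(Z)$.

*Leverages.* Let $V=X(\frac14)\cup Z$. For $W\subseteq V$, put $\ell(W)=\operatorname{tr}(B_V^{-1}M_W)$. This function is additive, and $\ell(W)\le f(W\mid V\setminus W)$ by (3).

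For $i\in\mathcal T$, let $\bar u_i$ be the level at which $i$ is added, or $1/4$ if $i\notin X(\frac14)$. For $u<\bar u_i$ we have $X(u)\subseteq V\setminus E_i$, and hence $\ell(E_i)\le p_i/u$ by (6). Thus

$$\ell(E_i)\le p_i/\bar u_i,\qquad\ell(V\setminus Z)\le D.\tag{9}$$

*Remaining levels.* Fix $u\in[\omega^{-2},1/4)$. The integrand is at most $f(Z\mid X(u))$. Call $i\in\mathcal T$ *near* if $u<\bar u_i\le\Lambda u$, and *far* if $\bar u_i>\Lambda u$. The other sensors of $\mathcal T$ already lie in $X(u)$.

Let $F$ be the set of readings of the far sensors, and $W=X(u)\cup(Z\setminus F)$. By (6),

$$f(Z\mid X(u))\le\sum_{i\text{ near}}\frac{p_i}u+f(F\mid W).$$

For every $x\ge0$,

$$\log(1+x)\le\frac{x}{1+x}\big(1+\log(1+x)\big)\le\Lambda\frac x{1+x}+e^{-\Lambda}x .$$

The second step is the inequality $1+\log y\le y$ with $y=(1+x)e^{-\Lambda}$. We apply this bound to the eigenvalues $x$ of $B_W^{-1}M_F$. Their sum is at most $\operatorname{tr}K_u$. Since $W\cup F\subseteq V$,

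$$\sum\frac x{1+x}=\operatorname{tr}(I-B_{W\cup F}^{-1}B_W)\le\operatorname{tr}(I-B_V^{-1}B_W)=\ell(V\setminus W)\le\ell(F)+\ell(V\setminus Z).$$

Also, $F$ is empty unless $u<1/(4\Lambda)$. With (8) and (9), we conclude that

$$f(Z\mid X(u))\le\sum_{i\text{ near}}\frac{p_i}{u}+\sum_{i\text{ far}}\frac{\Lambda p_i}{\bar u_i}+\Lambda D\,\mathbf 1\Big\{u<\frac1{4\Lambda}\Big\}+\frac{p(Z)}{4\omega u}.$$

Sensor $i$ is near only for $u\in[\bar u_i/\Lambda,\bar u_i)$, and far only for $u<\bar u_i/\Lambda$. The integrals of the four terms over $[\omega^{-2},1/4)$ are therefore at most

$$p(Z)\log\Lambda,\qquad p(Z),\qquad D/4,\qquad\frac{\log\omega}{2\omega}\,p(Z)\le0.2\,p(Z).$$

Substitution in (7), with $\beta=1$, gives

$$p(\mathcal S)+f(\mathcal T)-f(\mathcal S)\le(5.2+\log\Lambda)\,p(\mathcal T)\le\alpha_s\,p(\mathcal T).$$

If $p(\mathcal S)\ge\alpha_sp(\mathcal T)$, it follows that $f(\mathcal S)\ge f(\mathcal T)$. ∎

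Thus the greedy ratio for $\mathcal P_1$ is at most $7+\log\log(4+4s)$. For the cardinality-constrained problem of [1] with budget $r$, the error term in [1, Theorem 4] can be dropped as soon as $l\ge\alpha_sr$.

## V. Algorithms for Minimal Sensor Placement

In this section, we remove the dependence on $s$ and address Objective 2. We first obtain a guarantee at each price $\lambda$, and then combine the solutions at different prices. The starting point is a second estimate of the integral in (7).

**Lemma 3 (A bound in terms of single-sensor gains).** Let $X$ be the output of Algorithm 1. Let $Z\subseteq E$ and $Z_i=Z\cap E_i$. Then

$$f(X)-p(X)\ge f(Z)-\beta\sum_{i:\,Z_i\ne\emptyset}p(Z_i)\left(8+\log_+\frac{f(Z_i)}{\max\{1,p(Z_i)\}}\right).$$

*Proof.* By subadditivity, the integrand in (7) is at most $\sum_i\log\det(I+2\sqrt uK_{u,i})$, where $K_{u,i}=B_{X(u)}^{-1}M_{Z_i\setminus X(u)}$. Fix $i$ with $Z_i\neq\emptyset$, and let $P=\beta p(Z_i)$. By (6),

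$$\gamma(u):=\log\det(I+K_{u,i})\le\min\{f(Z_i),P/u\}.$$

For $u\le\min\{P,1/4\}$, bound the $i$-th term by $\gamma(u)$. This range contributes at most

$$P\Big(1+\log_+\frac{f(Z_i)}{\max\{1,P\}}\Big).$$

For $P<u\le1/4$, we have $\gamma(u)\le1$. By (3), the term is then at most $2\sqrt u\,(e^{\gamma(u)}-1)\le4P/\sqrt u$. This range contributes at most $4P$. Adding the term $3\beta p(Z)$ of (7) proves the lemma. ∎

Lemma 3 gives a factor near $\beta\log d$ if no reading has a gain much larger than its price. We enforce this, up to an additive logarithm, by changing the prior. Put $p_m=p(\{m\})$, $p_{\min}=\min_mp_m$, and

$$\epsilon=\frac{1-e^{-p_{\min}}}{3d},\qquad\theta_m=e^{p_m}-1,\qquad\tau_m=\frac{\epsilon}{\theta_m}\le\frac13 .$$

The *faint copy* of reading $m$ is $\tau_ma_ma_m^\top$. For $Y\subseteq E$, let $\widetilde M_Y$ be the sum of its faint copies, and let $J_Y=J+\widetilde M_Y$.

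> **Algorithm 2 (Greedy selection with faint readings).**
>
> 1. Start with $Y=\emptyset$. While possible, add to $Y$ some $m\notin Y$ with $\tau_ma_m^\top J_Y^{-1}a_m>2$, or remove some $m\in Y$ with $\tau_ma_m^\top J_Y^{-1}a_m<1/2$.
> 2. Run Algorithm 1 with $J_Y$ in place of $J$, and with $\sqrt{1-\tau_m}\,a_m$ in place of $a_m$ for $m\in Y$. Call the output $X$, and set $B=B_X+\widetilde M_{Y\setminus X}$.
> 3. For each $m\in Y\setminus X$ in turn, subtract its faint copy from $B$. If then $a_m^\top B^{-1}a_m>\theta_m$, add $m$ to $X$ and add $a_ma_m^\top$ to $B$.

**Proposition 2 (A guarantee at every price).** Step 1 makes at most $5f(E)$ changes to $Y$. For any $\alpha\ge1+\beta\big(8+\log d+\log\log(20d\chi)\big)$, the output $X_\lambda$ of Algorithm 2 satisfies

$$f(X_\lambda)-\lambda c(X_\lambda)\ge f(Z)-\alpha\lambda c(Z)\qquad\text{for all }Z\subseteq E.\tag{10}$$

*Proof.* *Step 1.* An addition multiplies $\det J_Y$ by more than $3$, and a removal multiplies it by more than $1/2$. There are at least as many additions as removals, and $J_Y\preceq B_E$. So there are at most $f(E)/\log(3/2)$ additions, which proves the first claim.

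At termination, $a_m^\top J_Y^{-1}a_m\le2/\tau_m$ for every $m$. For $m\in Y$ this holds because $J_Y\succeq\tau_ma_ma_m^\top$. By concavity of $1-e^{-x}$, we also have $1/\tau_m\le3d\chi e^{p_m}$.

*Step 2.* Define

$$G(W)=\log\det(B_W+\widetilde M_{Y\setminus W})-\log\det J .$$

The gain function used in Step 2 is $\tilde f=G-G(\emptyset)$. By subadditivity and the bounds just obtained,

$$\tilde f(Z_i)\le\sum_{m\in Z_i}\log(1+6d\chi e^{p_m})\le d\big(p(Z_i)+\log(7d\chi)\big)\le d\log(20d\chi)\max\{1,p(Z_i)\}.$$

By Lemma 3, the set $X$ produced in Step 2 satisfies

$$G(X)-p(X)\ge G(Z)-(\alpha-1)p(Z).\tag{11}$$

*Step 3.* Each iteration lowers $\log\det B-p(X)$ by at most $\log(1+\epsilon)$. To see this, let $\zeta=a_m^\top B^{-1}a_m$ after the subtraction. If $\zeta\le\theta_m$, the loss is $\log(1+\tau_m\zeta)\le\log(1+\epsilon)$. If $\zeta>\theta_m$, the change is at least

$$\log\frac{1+\zeta}{1+\tau_m\zeta}-p_m\ge\log\frac{1+\theta_m}{1+\tau_m\theta_m}-p_m=-\log(1+\epsilon).$$

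At the end $B=B_{X_\lambda}$. Therefore

$$f(X_\lambda)-p(X_\lambda)\ge G(X)-p(X)-\epsilon|Y|.\tag{12}$$

*The size of $Y$.* Let $B'=B_Z+\widetilde M_{Y\setminus Z}$. The matrix $B'-J_Y$ is positive semidefinite and has rank at most $|Z|$. Since $\widetilde M_{Y\setminus Z}\preceq J_Y$,

$$\operatorname{tr}\big[(J_Y^{-1}-B'^{-1})\widetilde M_{Y\setminus Z}\big]\le\operatorname{tr}\big[B'^{-1}(B'-J_Y)\big]\le|Z|.$$

By (3) and the stopping rule of Step 1,

$$G(Z)-f(Z)\ge\operatorname{tr}\big(B'^{-1}\widetilde M_{Y\setminus Z}\big)\ge\tfrac12|Y\setminus Z|-|Z|\ge\tfrac12\big(|Y|-3|Z|\big).$$

Now $G(Z)\ge f(Z)$ and $2\epsilon\le1$. Moreover, $3\epsilon|Z_i|\le p_{\min}\le p(Z_i)$ whenever $Z_i\ne\emptyset$. Hence

$$\epsilon|Y|\le G(Z)-f(Z)+p(Z).\tag{13}$$

Combining (11), (12) and (13) gives (10). ∎

It may happen that every price yields a set that either misses the bound $R$ or costs too much. We handle this by extending each set greedily.

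Suppose $c(\{m\})\le\bar c$ for all $m$. The *completion* of $X$ is the chain of sets that starts at $X$ and repeats the following step until it reaches $E$. Take a best candidate $\Delta$. If $b(\Delta)\ge\bar c$, shorten it to its shortest prefix whose reading cost is at least $\bar c$. Add the result to the current set.

> **Algorithm 3 (Approximation algorithm for $\mathcal P_1$ and $\mathcal P_c$).** Start with the list $\mathcal L=\{\emptyset\}$. For each $\bar c\in\{c(\{m\}):m\in E\}$:
>
> 1. Discard the readings with $c(\{m\})>\bar c$. Move the set $E^0$ of readings with $c(\{m\})<\bar c/(nd)$ into the prior. In Steps 2 and 3, $E$ and $f$ refer to this reduced instance, with unchanged costs.
> 2. Let $\lambda_j=2^{-j}f(E)/\bar c$ and $X^0=\emptyset$. For $j=1,2,\dots$, compute $X^j=X_{\lambda_j}$ by Algorithm 2, until $X^j=E$.
> 3. For every set $X$ in the completion of some $X^j$, add $X\cup E^0$ to $\mathcal L$.
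>
> Return the cheapest set in $\mathcal L$ whose error is at most $R$.

**Theorem 3 (A ratio independent of the dynamics, the noise and the error bound).** Let $\bar\chi=\min\{\chi,nd\}$, and

$$\alpha=1+\beta\big(8+\log d+\log\log(20d\bar\chi)\big),\qquad\rho=\alpha+8\log(3\alpha)+3 .$$

For every $Z\subseteq E$, the list $\mathcal L$ contains a set $X$ with $h(X)\le h(Z)$ and $c(X)\le\rho\,c(Z)$. Consequently, for $k\ge3$, Algorithm 3 has ratio

- $\log k+O(\log\log k)$ for $\mathcal P_1$;
- $\log k+O(\log\log nk)$ for arbitrary installation costs and $b\equiv0$;
- $\frac e{e-1}\log k+O(\log\log nk)$ for $\mathcal P_c$ in general.

For rational data, the number of arithmetic operations, counting $\exp$ and $\log$, is polynomial in $k$ and the input length.

*Proof.* Assume $Z\ne\emptyset$, and take $\bar c=\max_{m\in Z}c(\{m\})$. No reading of $Z$ is discarded, and $c(E^0)\le\bar c\le c(Z)$. The reduced instance has cost spread at most $\bar\chi$. We work in that instance and replace $Z$ by $Z\setminus E^0$, whose cost $r$ is at least $\bar c$. It suffices to find, in some completion, a set with gain at least $f(Z)$ and cost at most $(\rho-1)r$.

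*Termination.* Let $f_{\min}=\min_mf(m\mid E\setminus\{m\})>0$. Applying (10) with the comparison set $E$ shows that $X^j=E$ once $\alpha\lambda_jc(E)<f_{\min}$. So $O(\log(\alpha nd\,f(E)/f_{\min}))$ prices are used. Both $e^{f(E)}$ and $e^{f_{\min}}$ are rational numbers of polynomial length. Hence $f(E)$ and $\log(1/f_{\min})$ are polynomially bounded. With Proposition 2, this proves the operation count.

*Completion steps.* Each step costs at most $2\bar c$, and its cost per unit gain is at most $2\kappa(X)$. Indeed, by the concavity of $\phi$ in Lemma 2, shortening does not increase the reading cost per unit gain. After shortening, the installation cost is at most $\bar c$, hence at most the reading cost. Since $2\beta\le4$, Lemma 2 shows that a step of cost $\gamma$ from $X$ gains at least

$$\gamma\,\frac{f(W)-f(X)}{4c(W)}\qquad\text{for every }W\ne\emptyset.\tag{14}$$

*Two neighboring prices.* Let $j\ge1$ be the first index with $f(X^j)\ge f(Z)$. Write $\lambda=\lambda_j$, $X^+=X^j$ and $X^-=X^{j-1}$. If $c(X^+)\le(\alpha+1)r$, we are done. Otherwise (10) gives

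$$\frac{f(X^+)-f(Z)}{c(X^+)}\ge\frac{\lambda}{\alpha+1}.\tag{15}$$

Inequality (10) holds for $X^-$ and $Z$ at price $2\lambda$. For $j=1$, this is because $f(Z)\le f(E)\le\lambda_0r$. Since $f(X^-)<f(Z)$, it yields

$$c(X^-)\le\alpha r,\qquad f(Z)-f(X^-)\le2\alpha\lambda r .$$

Follow the completion of $X^-$. Let $\delta=f(Z)-f(X)$ be the current deficit, and put $\eta=\lambda r/(\alpha+1)$. Apply (14) with $W=Z$, and with $W=X^+$ using (15). While $\delta>0$, a step of cost $\gamma$ lowers $\delta$ by at least $\gamma\max\{\delta,\eta\}/(4r)$. The steps that leave the deficit positive therefore cost at most

$$4r\int_0^{2\alpha\lambda r}\frac{dx}{\max\{x,\eta\}}=4r\big(1+\log(2\alpha(\alpha+1))\big)\le8r\log(3\alpha).$$

The next step costs at most $2r$ and reaches gain at least $f(Z)$. The total cost is at most $(\alpha+8\log(3\alpha)+2)r=(\rho-1)r$. ∎

For $\mathcal P_1$, the algorithm can be run in exact rational arithmetic. Choose the prices so that $e^{\lambda_j}$ is rational and $3/2\le\lambda_{j-1}/\lambda_j\le2$; the proof is unchanged. Then $\tau_m=e^{-\lambda_j}/(3d)$, and every test compares rational numbers of polynomial length, provided the bound is given as a rational $e^R$. Theorems 1, 2 and 3 now settle Objective 1.

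**Corollary 1 (The approximation threshold of minimal sensor placement).** Assume P ≠ NP. Consider the instances of $\mathcal P_1$ with horizon at most $k$ and signal-to-noise ratio at most $s$. As $H=\min\{k,\log s\}\to\infty$, the best ratio attainable on them in polynomial time is

$$\log H\pm O(\log\log H).$$

The list $\mathcal L$ does not depend on $R$. One run of Algorithm 3 therefore approximates the whole trade-off between cost and error, with no loss in the error.

## VI. Examples and Discussion

### A. Systems with Bounded State Matrices

Let $\mu=\max_t\|A_t\|_2$. The trajectory $(x_0,\dots,x_k)$ equals $(I-\mathcal A)^{-1}z$, where $\mathcal A$ is block subdiagonal with blocks $A_t$. Hence

$$s\le\sigma^{-2}\,\|\mathbb C(z)\|_2\,(1+\mu+\dots+\mu^k)^2 .$$

Fix $\mu$ and $\|\mathbb C(z)\|_2/\sigma^2$. Theorem 2 then gives the following guarantees, uniformly in $n$ and $R$.

| Dynamics | Bound on the greedy ratio |
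|---|---|
| $\mu<1$ | $O(1)$ |
| $\mu=1$ | $\log\log k+O(1)$ |
| $\mu>1$ | $\log k+O(1)$ |

The integrator chain of [1] has $\mu\le2$, $k=5$ and unit covariances, so $s\le63^2$. The greedy ratio is then below $9.3$ for a chain of any length.

The $CO_2$ model of [1] has no process noise. Our results apply to it with $z=x_0$, after deleting any readings with $a_m=0$.

### B. A System on Which the Greedy Algorithm Is Far from Optimal

Use the construction of Section III with $q=k\ge2$ and $U=\{1,2\}\times[k]$. The sets are the two rows and the $k$ columns of this array. Give each element $g$ of column $j$ the weight $\log\Gamma_g=3^jk\xi$, and let $R=0$. By (4), the two sensors that see the rows meet this bound.

Suppose the greedy algorithm has chosen the sensors that see columns $j+1,\dots,k$. The sensor that sees column $j$ adds weight $2\cdot3^jk\xi$. Every other sensor adds less than $\frac32\cdot3^jk\xi$. The difference exceeds the error $k\xi$ allowed by (4), so column $j$ is chosen next. Also by (4), the bound is not met until all $k$ columns have been chosen.

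The greedy ratio on this system is thus at least $k/2$, while Algorithm 3 guarantees $\log k+O(\log\log k)$. Here $s$ is doubly exponential in $k$, as Theorem 2 requires.

## VII. Concluding Remarks

We determined, to leading order and assuming P ≠ NP, how closely minimal sensor placement can be approximated when a bound on the $\log\det$ Kalman error must be met exactly. The ratio is $\log\min\{k,\log s\}$. The greedy algorithm attains it when $\log s$ is the smaller parameter, and Algorithm 3 attains it when $k$ is.

Two gaps remain for general costs. We do not know whether the term $\log\log n$ can be removed when the cost spread is unbounded. For joint placement and scheduling, we have placed the coefficient of $\log k$ between $1$ and $e/(e-1)$, but have not determined it.

## References

[1] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Sensor placement for optimal Kalman filtering: Fundamental limits, submodularity, and algorithms," *American Control Conference*, 2016. arXiv:1509.08146.

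[2] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, 1982.

[3] A. Olshevsky, "Minimal controllability problems," *IEEE Transactions on Control of Network Systems*, 2014.

[4] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, 1998.

[5] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *ACM Symposium on Theory of Computing*, 2001.

[6] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Transactions on Automatic Control*, 2021.

[7] L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, "Approximate supermodularity of Kalman filter sensor selection," arXiv:1912.03799, 2019.

[8] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "On minimizing budget and time in influence propagation over social networks," *Social Network Analysis and Mining*, 2013.

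[9] S. Dutta, B. Gharesifard, and S. L. Smith, "Submodular optimization with applications to decision and control," arXiv:2606.10192, 2026.

[10] D. Calandriello, A. Lazaric, and M. Valko, "Second-order kernel online convex optimization with adaptive sketching," *International Conference on Machine Learning*, 2017.

[11] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *Journal of the ACM*, 2001.

[12] J. Könemann, O. Parekh, and D. Segev, "A unified approach to approximating partial covering problems," *Algorithmica*, 2011.

[13] N. E. Young, "An improved approximation algorithm for k-median," preprint, 2025.

[14] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," *Conference on Learning Theory*, 2019.

[15] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," arXiv:1906.04133, 2019.

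[16] L. A. Wolsey, "Maximising real-valued submodular functions: Primal and dual heuristics for location problems," *Mathematics of Operations Research*, 1982.
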